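# Global Optimization without a Cooling Schedule: the Softmin Swarm Anneals Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

The Softmin swarm of Saviozzi, Agazzi, Carlei and Romito is a noisy gradient flow in which low particles descend the objective and high particles climb it. Its convergence on non-convex objectives was left open. We prove that on $\mathbb R^d$, $d\ge3$, it converges to the global minimum with constant noise $\sigma$ and constant Softmin parameter $\beta$. This holds for all values of both parameters and every Morse objective satisfying a growth condition. The swarm cools by losing particles to infinity. In the mean-field limit, its effective temperature is asymptotic to $1/(e\beta\log t)$, and its energy exceeds the global minimum by $(1+o(1))\,d/(2e\beta\log t)$. These constants do not depend on the landscape, the noise or the initial condition. In particular, the swarm can follow a logarithmic schedule under which Simulated Annealing gets trapped. The same laws hold for $n$ particles throughout the range $1\ll\log t\ll n$.

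## 1 Introduction

Noise lets a gradient method leave local minima, but it also keeps the method from settling in the global one. Simulated Annealing resolves this conflict by imposing a temperature $c/\log t$. It succeeds if $c$ exceeds the critical depth $c_*$ of the objective, which is the largest barrier separating a local minimum from a global one. It fails with positive probability if $c<c_*$ [2, 3, 4]. The user must therefore know a bound on $c_*$ and accept a cooling speed set by the worst barrier.

Saviozzi, Agazzi, Carlei and Romito [1] proposed to lower barriers through interaction. For $f:\mathbb R^d\to\mathbb R$ and a probability measure $\mu$, write $\mu(\varphi)=\int\varphi\,d\mu$ and define the Softmin Energy

$$J_\beta(\mu)=\frac{\mu(fe^{-\beta f})}{\mu(e^{-\beta f})}.$$

For $\mathbf x=(x_1,\dots,x_n)$, let $J_\beta(\mathbf x)$ be its value at the empirical measure. The swarm evolves by

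$$d\mathbf x_t=-n\nabla J_\beta(\mathbf x_t)\,dt+\sqrt{2\sigma}\,dB_t. \tag{1}$$

The analysis in [1] covers stationary points and rates under strong convexity, and exit times from one basin as $\sigma\to0$. Non-convex convergence with explicit rates and the mean-field limit are posed there as open problems.

One might expect (1) to need a schedule too, since it is a time-homogeneous Langevin diffusion. However, $J_\beta$ stays bounded when a particle goes to infinity, so the Gibbs measure $e^{-nJ_\beta/\sigma}d\mathbf x$ has infinite mass. Particles escape, and those that remain inherit their Softmin weight. Their drift grows while their noise stays fixed, so they cool. We show that this mechanism alone solves the global optimization problem, and we find its exact speed.

### 1.1 Contribution

**Global Convergence with Constant Parameters.** For every $\beta,\sigma>0$, the mean-field limit of (1) satisfies $J_\beta(\mu_t)\to\min f$ (Theorem 2.4). No condition relates the parameters to the barriers, and the swarm may start entirely in a suboptimal basin.

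**A Universal Cooling Law.** The swarm generates the schedule $1/(e\beta\log t)$, and

$$J_\beta(\mu_t)-\min f\sim\frac{d}{2e\beta\log t}.$$

The critical depth is thus replaced by $1/(e\beta)$, a number chosen by the user.

**Finite Swarms over Subexponential Times.** Both laws hold for the $n$-particle system whenever $t\to\infty$ and $\log t=o(n)$ (Theorem 3.1). The cooling law necessarily fails once $\log t$ exceeds a constant multiple of $n$.

### 1.2 Related work

**Annealing.** The threshold $c_*$ goes back to Hajek [2] and to Holley, Kusuoka and Stroock [3]. Fournier and Tardif [4] treat $\mathbb R^d$ under weak growth assumptions. State-dependent noise can lower the threshold [5], and annealing has been extended to mean-field and density-dependent dynamics [6, 7, 8]. All these methods use a prescribed schedule.

**Swarm methods.** The global convergence theorem for Consensus-Based Optimization [9] uses multiplicative noise and a weight parameter chosen according to the target accuracy. Closest in aim to this paper is the method of Ding, Guerra, Li and Tadmor [10]. There, agents exchange auxiliary masses and heavy agents switch their noise off. The authors prove that the lower limit of a weighted energy is $\min f$ in the mean-field limit. Particles exchange temperatures in [11]. In both of these methods cooling is built into the noise coefficient. We know of no earlier cooling law for an optimization dynamics with constant additive noise and no schedule.

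**Connection to Statistical Physics and Metastability.** Cooling through the loss of energetic particles is familiar from trapped gases [12]. Using integrated Fisher information when no useful functional inequality is available is the viewpoint of [13]. The proof of Lemma 2.7 combines the embedded chains of Freidlin and Wentzell [14] with capacity and Harnack estimates in the spirit of [15]. From [1] we use only the model and its gradient formula.

### 1.3 Structure of the paper

Section 2 treats the mean-field dynamics, and Section 3 treats finite swarms. Section 4 discusses limitations. Complete proofs are in Appendix A.

## 2 Mean-field dynamics for Softmin Energy

Throughout, $\beta,\sigma>0$ are fixed and arbitrary.

**Assumption 2.1.** The dimension is $d\ge3$. The function $f$ is smooth and Morse, its derivatives grow at most polynomially, and $x\cdot\nabla f(x)\ge c|x|$ for some $c>0$ and all large $|x|$. The particles start independently from a bounded density $\mu_0$ with compact support.

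The Rastrigin function is one example.

**Definition 2.2 (Effective Temperature).** The effective temperature of $\mu$ is

$$T(\mu)=\sigma\,\mu(e^{-r}),\qquad r=\beta\,(f-J_\beta(\mu)).$$

Since $\mu(re^{-r})=0$ and $(1+r)e^{-r}\le1$, we have $T\le\sigma$. By the gradient formula of [1], each particle of (1) solves

$$dX_t=-\frac{\sigma}{T(\mu_t)}\,(1-r)e^{-r}\,\nabla f(X_t)\,dt+\sqrt{2\sigma}\,dB_t, \tag{2}$$

where $r=\beta(f(X_t)-J_\beta(\mu_t))$ and $\mu_t=\mu_t^n$ is the empirical measure. A particle near the level $J_\beta$ therefore follows Langevin dynamics at temperature $T$. The mean-field dynamics is (2) with $\mu_t=\mathrm{Law}(X_t)$.

**Lemma 2.3.** The particle system and the mean-field equation have unique global solutions. For each $t>0$, the law $\mu_t$ has full support, and $\mu^n_t\to\mu_t$ weakly in probability.

*Proof.* See Appendix A.1. ∎

### 2.1 Convergence to the global minimum

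**Theorem 2.4.** Under Assumption 2.1, let $U$ be any bounded neighborhood of $\arg\min f$. As $t\to\infty$, the mean-field dynamics satisfies:

- (i) $T(\mu_t)\sim\dfrac1{e\beta\log t}$, $\quad\mu_t(U)\sim\dfrac1{e\sigma\beta\log t}$, $\quad$ and $J_\beta(\mu_t)\to\min f$;
- (ii) $J_\beta(\mu_t)-\min f\sim\dfrac d{2e\beta\log t}$.

*Proof.* Part (i) is proved in Appendix A.3 and part (ii) in Appendix A.5. The argument has three stages.

- **Cooling.** The free energy dissipated by time $t$ is $O(\log t)$. By Hardy's inequality, a swarm at temperature $T$ dissipates at a rate of at least about $e^{-1/(e\beta T)}$ on any landscape. This bounds $T$ from above.
- **Retention.** We consider the lowest level carrying mass of order $1/\log t$. A sequence of test functions shows that this mass cannot escape faster than the claimed law allows.
- **Selection.** If this level were not $\min f$, a deeper well would keep a positive mass forever, by Lemma 2.7. This contradicts cooling. ∎

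**Remark 2.5 (Origin of the Constant).** The following heuristic is not used in the proof. In units of the noise, a particle sees the potential $re^{-r}/(\beta T)$. Its maximum is $1/(e\beta T)$, and every path from the bottom of the swarm to infinity must cross it. Since $T$ is proportional to the remaining mass, Kramers' law suggests $\dot T\approx-e^{-1/(e\beta T)}$ up to polynomial factors. This gives $T\sim1/(e\beta\log t)$.

**Remark 2.6 (Comparison with Simulated Annealing).** If $\beta>1/(ec_*)$, independent particles run at the temperature in (i) leave a positive fraction of the population in suboptimal wells forever. For the Softmin swarm, apply (i) to a large and a small $U$. Asymptotically, all the mass in any large fixed ball lies near the global minimizers.

### 2.2 Trapping under a perturbed drift

The selection stage needs a trapping estimate. The classical one does not apply directly, because the swarm's schedule is known only up to a factor $1+o(1)$ and need not be monotone.

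**Lemma 2.7.** Let $F$ be smooth, and let $D$ be a bounded component of $\{F<\Lambda\}$, where $\Lambda>1$ and $\min_DF=F(z_1)=0$. Suppose that $F$ has finitely many critical points in $D$ and none on $\partial D$. Let

$$dX_t=\mathbf b(t,X_t)\,dt+\sqrt2\,dB_t,\qquad \sup_D\left|\frac{\mathbf b(t,\cdot)}{\log t}+\nabla F\right|\to0.$$

There is a ball centered at $z_1$ such that $X$, started in this ball at time $t_*$, stays in $D$ forever with probability tending to one as $t_*\to\infty$. The convergence is uniform in the starting point.

*Proof.* See Appendix A.3. ∎

## 3 Finite Swarms

Lemma 2.3 compares the finite and infinite systems only at fixed times. The next theorem reaches times at which the number of remaining particles grows arbitrarily slowly with $n$.

**Theorem 3.1.** Under Assumption 2.1, let $s_n\le t_n$ satisfy $s_n\to\infty$ and $\log t_n=o(n)$. Let $U$ be a bounded neighborhood of $\arg\min f$. Then, in probability as $n\to\infty$:

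- (i) uniformly for $t\in[s_n,t_n]$,
$$T(\mu^n_t)\log t\to\frac1{e\beta},\qquad \mu^n_t(U)\log t\to\frac1{e\sigma\beta},\qquad J_\beta(\mathbf x_t)\to\min f;$$
- (ii) $\big(J_\beta(\mathbf x_{t_n})-\min f\big)\log t_n\to\dfrac d{2e\beta}$.

*Proof.* See Appendices A.4 and A.5. Propagation of chaos is used only up to one large fixed time. After that, we apply the dissipation estimates to the conditional law of one particle given the others. ∎

**Remark 3.2 (Range of Validity).** In terms of the Gibbs weights $w_k$, we have $T=\frac\sigma n\exp(-\sum_kw_k\log w_k)\ge\sigma/n$. The cooling law therefore fails when $\log t\ge Cn$ with $C>1/(e\sigma\beta)$.

## 4 Conclusion

On the whole space, the dynamics (1) needs no external annealing. The sign change in its learning rate caps the barriers and also expels particles. The resulting temperature is low enough to hold the global well and high enough to empty every other well.

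### 4.1 Limitations and Future Works

The results are asymptotic. The time and population needed to enter the regime above depend on $f$, $d$, $\beta$, $\sigma$ and $\mu_0$, and we claim no polynomial complexity in the dimension. The mechanism needs an unbounded domain and a coercive objective, so the Ackley experiment of [1] is not covered. The proof also uses transience of Brownian motion. Dimensions one and two, the regime $\log t\gtrsim n$, and time discretization remain open.

## A Technical Proofs

### A.1 Normalization and well-posedness

Put

$$\theta=\sigma\beta,\qquad m=\frac1{e\theta},\qquad \psi(y)=ye^{-y},\qquad L=\log t,\qquad u=\beta(f-\min f)-v.$$

The constant $v\ge0$ is zero except in Steps 3 and 4 of the proof of Theorem 2.4(i). In particular, $v=0$ for finite swarms. For a measure $\mu$, set

$$Z=\mu(e^{-u}),\qquad j=\frac{\mu(ue^{-u})}Z,\qquad \varepsilon=\theta Ze^j=\beta T,\qquad \omega(y)=\frac{(y-j)e^{-y}}{\theta Z}=\frac{\psi(y-j)}\varepsilon .$$

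The function $\omega$ increases up to $j+1$, where it equals $1/(e\varepsilon)$, and then decreases. It is concave up to $j+2$. Write $r_*=e^{-1/(e\varepsilon)}$.

We rescale time by $\sigma$, which affects none of the statements. Each particle then has generator

$$\mathcal L=\Delta-\omega'(u)\,\nabla u\cdot\nabla ,$$

with $\omega$ computed from $\mu_t$. Neither $\mathcal L$ nor $\varepsilon$ depends on $v$. Constants $C,c>0$ may change from line to line, but never depend on $t$ or $n$.

By Assumption 2.1, $u$ has finitely many critical points and $|x|\le C(1+|u|)$. Also, $x\cdot\nabla u>0$ on $\{u\ge K\}$ for some $K\ge1$. For $R\ge1$, let $g_R=\min(1,R/|x|)$. This function is superharmonic because $d\ge3$, and

$$(1+|u|)e^{-u}\le Cg_R \tag{3}$$

with $C$ independent of $R$. As long as $\{u\le K+\max(j,0)\}\subset\{|x|\le R\}$, the drift points outward for $|x|>R$. During that time, $g_R(X_t)$ is a supermartingale.

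*Proof of Lemma 2.3.* A gradient diffusion with a smooth potential bounded below does not explode [4, Theorem 15]. This covers finite $n$.

For the limit equation, replace $Z$ by $\max(Z,z)$ in $j$ and $\omega$, where $0<z\le Z(\mu_0)/2$. The drift is then bounded, and Lipschitz in $x$, $\mu(e^{-u})$ and $\mu(ue^{-u})$. The standard coupling argument [16] gives well-posedness and propagation of chaos, uniformly on bounded time intervals. Girsanov's theorem gives full support.

The truncation is inactive on an interval $[0,s]$ independent of $z$. Take a regular value $\gamma\in(0,1)$ and put $\varphi=(\gamma-u)_+^3$. Since $j\ge0$, we have $\mathcal L\varphi\ge\Delta\varphi\ge-C\varphi$. Hence $Z(\mu_t)\ge e^{-1}\mu_t(\varphi)\ge ce^{-Ct}$ for $t\ge s$, independently of $z$. On any bounded interval, the truncation is therefore inactive for small $z$. ∎

### A.2 Estimates common to Sections 2 and 3

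We treat $2\le n\le\infty$ together, writing $\mu_t$ also for the empirical measure.

For finite $n$, let $\nu_t$ be the conditional law of the first particle given the others. Put $\mu^-=\frac1n\sum_{k\ge2}\delta_{X^k_t}$ and $\mu^x=\mu^-+\frac1n\delta_x$. The first particle moves in the potential

$$W(x)=\frac n\theta\big(j(\mu^x)-j(\mu^-)\big)=\frac{(u(x)-j(\mu^-))e^{-u(x)}}{\theta Z(\mu^x)}. \tag{4}$$

This is a function of $u(x)$, with derivative $\omega'(u(x))$ computed from $\mu^x$. For $n=\infty$, put $\nu_t=\mu^x=\mu_t$ and $W=\omega(u)$. In both cases define

$$I=\int|\nabla\log\nu_t+\nabla W|^2\,d\nu_t,\qquad \mathcal I_t=\mathbb E\,I .$$

**Lemma A.1.** With $v=0$, we have $\int_0^t\mathcal I_s\,ds+\mathbb E\,j(\mu_t)\le C\log(2+t)$.

*Proof.* Let $\mathcal H_t=\frac1n\int\varrho_t\log\varrho_t$, where $\varrho_t$ is the joint density. For $n=\infty$, let $\mathcal H_t=\int\mu_t\log\mu_t$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. The gradient structure and Cauchy–Schwarz give

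$$\frac d{dt}\Big(\mathcal H_t+\frac{\mathbb Ej}\theta\Big)=-\mathcal I_t,\qquad \Big|\frac d{dt}\mathbb E\langle X^1_t\rangle\Big|\le\mathcal I_t^{1/2}.$$

The initial values are bounded uniformly in $n$. Comparison with a product of exponential densities gives $\mathcal H_t\ge-C-d\log\mathbb E\langle X_t^1\rangle$. Thus $S=\int_0^t\mathcal I_s\,ds$ satisfies

$$S+\mathbb Ej/\theta\le C+d\log(C+\sqrt{tS}).$$

Since $j\ge0$, the claim follows.

For $n=\infty$, these computations are justified because the drift and its spatial derivatives are bounded on finite time intervals. For finite $n$, perform them for the diffusion reflected in a large ball of $\mathbb R^{nd}$. The constants do not depend on the radius. The bound passes to the limit by Fatou's lemma and lower semicontinuity of Fisher information. ∎

For a regular value $\ell>0$, let $D(\ell)$ be the union of the components of $\{u<\ell\}$ that meet $\{u\le0\}$.

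**Lemma A.2.** The following inequalities hold.

- (a) $\int|x|^{-2}e^W\,d\nu_t\le e^{\sup W}I$.
- (b) If $b\ge K$ and $W$ is non-increasing in $u$ for $u\ge b$, then $\int_{u>b}|x|^{-1}d\nu_t\le\sqrt I$.
- (c) For $0<\ell'<\ell$,
$$\int_{D(\ell)}e^W\,d\nu_t\le C_{\ell,\ell'}\big(e^{\sup_{u<\ell}W}I+e^{\sup_{u<\ell'}W}\big).$$
- (d) Every probability measure $\mu$ satisfies $\varepsilon^2\le C(1+|j|)^2\int|x|^{-2}e^{\omega(u)}d\mu$.

*Proof.* Put $h=\sqrt{\nu_t}\,e^{W/2}\in L^2$, so that $I=4\int|\nabla h|^2e^{-W}$. Part (a) follows from Hardy's inequality $\int h^2/|x|^2\le4\int|\nabla h|^2$.

Part (c) follows from the Poincaré inequality on each component of $D(\ell)$, in the form

$$\int_{D(\ell)}h^2\le C\int_{D(\ell)}|\nabla h|^2+C\int_{u<\ell'}h^2 .$$

For (b), let $\xi=\zeta(u)x/|x|$, where $\zeta$ rises smoothly from $0$ to $1$ just above $b$. Then

$$\int\frac{\zeta(u)}{|x|}\,d\nu_t\le\int(\nabla\cdot\xi-\xi\cdot\nabla W)\,d\nu_t=-\int\xi\cdot(\nabla\log\nu_t+\nabla W)\,d\nu_t\le\sqrt I .$$

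Now let $\zeta\uparrow1_{(b,\infty)}$.

For (d), put $r=u-j$. Since $\mu(re^{-r})=0$ and $\mu(e^{-r})=\varepsilon/\theta\le1$,

$$\frac{\varepsilon^2}\theta=\mu\big((r+\varepsilon)e^{-r}\big)\le C(1+|j|)^2\int_{r\ge-\varepsilon}|x|^{-2}d\mu .$$

On $\{r\ge-\varepsilon\}$ we have $\omega(u)\ge-e^\theta$, which gives (d). ∎

**Conventions.** For $a,\delta\in(0,1/10)$, let $\mathcal A_t$ be the set of measures satisfying

$$LZ\ge a,\qquad L\,\mu\big((1+|u|)e^{-u}\big)\le1/a,\qquad \mu(u_-e^{-u})\le\delta Z .$$

On this set, $Z\asymp1/L$ and $-\delta\le j\le a^{-2}$.

Fix $t_n$ with $\log t_n=o(n)$, and put $t_\infty=\infty$. The notation $o(\cdot)$ refers to $t\to\infty$, uniformly over those $n$ with $t\le t_n$. In particular, $L/n=o(1)$.

Given a starting time $t_*$, let $\tau$ be the first time after $t_*$ at which $\mu_t$ leaves $\mathcal A_t$, capped at $t_n$. "With high probability" means with probability tending to one as $t_*\to\infty$, uniformly over $n$ with $t_n\ge t_*$. For $n=\infty$, it means for all large $t_*$.

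For $G\subset\mathcal A_t$, let $G^i$ consist of the empirical measures obtained from those in $G$ by moving at most $i$ particles. Put $G^i=G$ if $n=\infty$. Moving or removing boundedly many particles changes $LZ$ and $j$ by $o(1)$, and changes $\omega$ uniformly by $o(L)$. By (4), $W=\omega(u)+o(L)$ uniformly when $\mu_t\in\mathcal A_t^i$. Exchangeability gives, for $\Phi\ge0$,

$$\mathbb E\Big[1_{G^i}(\mu_t)\int\Phi(x,\mu_t)\,\mu_t(dx)\Big]\le\mathbb E\Big[1_{G^{i+1}}(\mu_t)\int\Phi(x,\mu^x)\,\nu_t(dx)\Big]. \tag{5}$$

Finally, set $b=K+a^{-2}+1$ and choose $R$ with $\{u\le b\}\subset\{|x|\le R\}$. Write $g=g_R$ and $M_t=\mu_t(g)$. Combining (5) with Lemma A.2(d), (a) and (b) gives

$$\mathbb E[1_{\mathcal A^i_t}\,r_*]\le t^{o(1)}\mathcal I_t,\qquad \mathbb E[1_{\mathcal A_t}\,\mu_t(g1_{u>b})]\le R\sqrt{\mathcal I_t}. \tag{6}$$

**Lemma A.3 (Retention).** Let $0<\ell_1\le\eta<1/4$, and suppose that $(0,2\ell_1]$ contains no critical value of $u$. Let $\delta$ be small enough, depending on $\eta$ and $\ell_1$. For every $a$ and every $0<y\le(1-\eta)m$, with high probability,

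$$\log t_*\cdot\mu_{t_*}(u\le\ell_1)\ge y\quad\Longrightarrow\quad L\,\mu_t(u<2\ell_1)\ge(1-\eta)y\ \text{ on }[t_*,\tau].$$

If moreover $n=\tau=\infty$, the same hypothesis gives $\liminf_{t\to\infty} L\,\mu_t(u<2\ell_1)\ge(1-2\eta)m$.

*Proof.* **Step 1: test functions.** Choose regular values $\ell_1<\dots<\ell_N$ with $\ell_{k+1}-\ell_k\le\ell_1/2$ and $1-3\delta<\ell_N<1-2\delta$. Choose $\gamma>0$ with $3\gamma<\min(\delta,\ell_1/2)$, such that no interval $[\ell_k,\ell_k+3\gamma]$ contains a critical value. There are $\kappa,C_0>0$ such that, on $\mathcal A_t^i$ with $i$ fixed and $t$ large,

$$4\kappa L\le\omega'\le C_0L\quad\text{on }[-v,\ell_N+3\gamma].$$

Put $\gamma'=\kappa\gamma/(2C_0)<\gamma$. Let $\vartheta\ge0$ be smooth, supported in $(0,3\gamma)$ and non-increasing on $[\gamma',\infty)$, with $\int_{2\gamma}^{3\gamma}\vartheta=1$. With $D_k=D(\ell_k+3\gamma)$, define

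$$p_t(z)=\frac{\vartheta(z)}{1+t^{\kappa(2\gamma-z)}},\qquad \chi_t(z)=\int_z^\infty p_t,\qquad \phi_k=\chi_t(u-\ell_k)\,1_{D_k}.$$

Each $\phi_k$ is smooth. On $\{u\le\ell_1\}$, it equals its maximum $\chi_t(0)=1+O(1/L)$. Also put

$$S_k=D_k\cap\{\ell_k\le u<\ell_k+\gamma'\}\subset D(\ell_k+\gamma'),\qquad Q_k=D_{k+1}\cap\{u>\ell_1\}.$$

On $D_k$, we have $\mathcal L\phi_k=(\omega'p_t-p_t')|\nabla u|^2-p_t\Delta u$, with $p_t$ evaluated at $u-\ell_k$. Moreover, $p_t'\le\kappa Lp_t+Ct^{-\kappa\gamma}1_{[0,\gamma')}$. Since $|\nabla u|\ge c$ where $p_t\neq0$,

$$\mathcal L\phi_k\ge cL|\nabla\phi_k|^2-Ct^{-\kappa\gamma}1_{S_k}. \tag{7}$$

For $z\ge2\gamma$, we have $\partial_t\chi_t(z)\ge0$. For $z<2\gamma$, we have $\partial_t\chi_t(z)\ge-C/(tL^2)$ and $\chi_t(z)\ge1/2$. Hence $\partial_t(L\phi_k)\ge\phi_k/(2t)$ for large $t$. By Itô's formula, $Y_k=L\mu_t(\phi_k)$ satisfies

$$dY_k\ge\frac{Y_k}{2tL}\,dt-CLt^{-\kappa\gamma}\mu_t(S_k)\,dt+d\Gamma_k+cn\,d\langle\Gamma_k\rangle. \tag{8}$$

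Here $\Gamma_k$ is a martingale with $d\langle\Gamma_k\rangle=\frac{2L^2}n\mu_t(|\nabla\phi_k|^2)\,dt$. The last two terms are absent when $n=\infty$.

**Step 2: the mass of $S_k$.** Put $q=\eta y/(4N)$ and

$$G_k=\mathcal A_t\cap\{Y_{k+1}-Y_k\ge q\}\quad(k<N),\qquad G_N=\mathcal A_t\cap\{Y_N\le(1-\eta)m\}.$$

Let $r_k=e^{\omega(0)-\omega(\ell_k)}\le1$. Apply Lemma A.2(c) with $(\ell,\ell')=(\ell_k+\gamma',\gamma')$, and then with $(\ell,\ell')=(\ell_{k+1}+3\gamma,\ell_1/2)$. On $\mathcal A_t^i$, this gives

$$\nu_t(S_k)\le t^{\kappa\gamma/2+o(1)}(I+r_k), \tag{9}$$

$$\nu_t(Q_k)\le t^{o(1)}\big(e^{\omega(\ell_{k+1}+3\gamma)-\omega(\ell_1)}I+t^{-2\kappa\ell_1}\big). \tag{10}$$

We claim that

$$\mathbb E[1_{G_k^1}\,r_k]\le t^{o(1)}(\mathcal I_t+1/t). \tag{11}$$

First let $k<N$. On $G_k^i$, we have $L\mu_t(Q_k)\ge q/3$. Concavity gives

$$\omega(\ell_{k+1}+3\gamma)-\omega(\ell_k)\le\omega(\ell_1)-\omega(0).$$

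By (5) and (10), the numbers $E_i=\mathbb E[1_{G^i_k}r_k]\le1$ therefore satisfy

$$E_i\le t^{o(1)}\,\mathbb E[1_{G_k^{i+1}}r_k\nu_t(Q_k)]\le t^{o(1)}\big(\mathcal I_t+t^{-2\kappa\ell_1}E_{i+1}\big).$$

Iterating $\lceil1/(\kappa\ell_1)\rceil$ times proves (11).

For $k=N$, use

$$-\log r_N=\frac{\psi(\ell_N)+j(1-e^{-\ell_N})}{\theta Z},\qquad -\log r_*=\frac{e^{-1-j}}{\theta Z},\qquad\psi(\ell_N)\ge e^{-1}-C\delta^2 .$$

If $j\ge\delta$, then $r_N\le r_*$ for small $\delta$. If $j<\delta$, then $\mu(u_+e^{-u})\le2\delta Z$. Combining this with $e^{-u}\le1+u_-e^{-u}$ gives $(1-3\delta/\ell_1)Z\le\mu(u\le\ell_1)$. On $G_N^1$, it follows that

$$-\log r_N\ge\frac{(1-C\delta)(1-3\delta/\ell_1)}{1-\eta+o(1)}\,L\ge L$$

for small $\delta$, with $C$ an absolute constant. In both cases $r_N\le r_*+1/t$, so (6) proves (11).

By (5), (9), (11) and Lemma A.1,

$$\mathbb E\int_{t_*}^{t_n}Lt^{-\kappa\gamma}1_{G_k}\mu_t(S_k)\,dt\le\int_{t_*}^\infty t^{-\kappa\gamma/3}(\mathcal I_t+1/t)\,dt\longrightarrow0. \tag{12}$$

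**Step 3: the martingale.** Let $n<\infty$, $\alpha=cn$ and $\Gamma=\int_{t_*}^{\cdot\wedge\tau}1_{G_k}d\Gamma_k$. Then $\langle\Gamma\rangle\le Ct_n\log^2t_n=e^{o(n)}$. Let $P$ be the running maximum of $\Gamma+\alpha\langle\Gamma\rangle$ minus its current value. By Itô's formula, $e^{2\alpha P}-2\alpha P-2\alpha^2\langle\Gamma\rangle$ is a local martingale. Optional stopping gives

$$\mathbb P(\sup P\ge q/2)\le2(1+2\alpha^2e^{o(n)})e^{-\alpha q}\to0 .$$

Together with (8) and (12), this shows that the following holds with high probability. Whenever $t_*\le s<s'\le\tau$ and $\mu_t\in G_k$ throughout $(s,s')$,

$$Y_k(s')\ge Y_k(s)+\int_s^{s'}\frac{Y_k}{2tL}\,dt-q. \tag{13}$$

**Step 4: conclusion.** Initially, every $Y_k$ is at least $y-q$. Applying (13) to the excursions of $Y_N$ below $y-q$ gives $Y_N\ge y-2q$ on $[t_*,\tau]$.

Suppose that $Y_{k+1}\ge z$ on this interval, with $z\le y$. Then $\mu_t\in G_k$ whenever $Y_k\le z-q$, so (13) gives $Y_k\ge z-2q$. By induction, $Y_1\ge y-2Nq=(1-\eta/2)y$. Since $\phi_1\le(1+o(1))1_{u<2\ell_1}$, the first claim follows.

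Now let $n=\tau=\infty$. Each $Y_k$ is bounded above and away from zero, while $\int^\infty dt/(tL)=\infty$. By (13), $\mu_t\notin G_k$ at arbitrarily late times. Hence $Y_N$ exceeds $(1-\eta)m$ at some time, and stays at least $(1-\eta)m-q$ afterwards. Likewise, if eventually $Y_{k+1}\ge z$, then eventually $Y_k\ge z-2q$. This proves the second claim. ∎

**Lemma A.4 (Evaporation).** Let $\delta\le\eta<1/4$. With high probability, if $L\mu_t(u<2\eta)\ge(1-2\eta)m$ on $[t_*,\tau]$, then

$$LM_t\le(1+C\eta)m\quad\text{for } 2t_*\le t\le\tau.$$

If also $M_{t_*}\log t_*\le(1+\eta)m$, the bound holds on all of $[t_*,\tau]$. The constant $C$ depends on $a$, but not on $\eta$ or $\delta$.

*Proof.* Put $t^{(i)}=t_*^{(1+\eta)^i}$ for $i\ge0$. For $t=t^{(i)}$, consider the two conditions

$$\varepsilon(\mu_s)\log t\le\frac{1+\eta}e,\qquad \mu_s(g1_{u>b})\le t^{-1/4}. \tag{14}$$

If the first fails, then $r_*\ge t^{-1/(1+\eta)}$. By (6) and Lemma A.1, the set of times $s\in[t,2t]$ before $\tau$ at which (14) fails has expected length at most

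$$t^{1/(1+\eta)+o(1)}+t^{3/4+o(1)}.$$

Apply Markov's inequality and sum over $i$. With high probability, every interval $[t^{(i)},2t^{(i)}]$ that ends by time $\tau$ contains a first time $s^{(i)}$ satisfying (14).

At that time,

$$\frac{(1+\eta)m}{\log t^{(i)}}\ge\mu(e^{j-u})\ge e^{-3\eta}\mu(u<2\eta)+e^{-b-1}\mu(2\eta\le u\le b).$$

The assumed lower bound on $\mu(u<2\eta)$ forces the last term to be at most $C\eta/\log t^{(i)}$. Hence $M_{s^{(i)}}\log t^{(i)}\le(1+C\eta)m$.

For $n=\infty$, $M$ is non-increasing up to $\tau$. For finite $n$, the noises are independent, so $\prod_k(1+\eta g(X^k_t))$ is a supermartingale up to $\tau$. Use the maximal inequality and $\eta g/(1+\eta)\le\log(1+\eta g)\le\eta g$. This gives

$$\sup_{s^{(i)}\le t\le\tau}M_t\le(1+\eta)\Big(M_{s^{(i)}}+\frac\eta{\log t^{(i)}}\Big),$$

except with probability $\exp(-\eta^2n/\log t^{(i)})$. The same estimate holds starting from $t_*$. The sum of these probabilities over $t^{(i)}\le t_n$ tends to zero, because $\log t_n=o(n)$. Finally, $\log t$ grows by at most a factor $1+2\eta$ between consecutive times $s^{(i)}$. ∎

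### A.3 Proofs of Section 2

*Proof of Lemma 2.7.* Let $z_1,\dots,z_N$ be the critical points in $D$. Choose $\Lambda'<\Lambda$ above all their values, so that $D'=D\cap\{F<\Lambda'\}$ is connected. For small $\rho>0$, put

$$\Omega=D\setminus\bigcup_i\overline B(z_i,\rho),\qquad\Sigma_i=\partial B(z_i,\rho),\qquad\Sigma_0=\partial D .$$

Divide the trajectory into steps. A step from $i$ starts in $\overline B(z_i,\rho)$, runs to $\partial B(z_i,2\rho)$, and ends at the next visit to $\partial\Omega$.

Fix a large $t$, and replace the drift after time $3t$ by $-L\nabla F$. The drift is then $-L\nabla F+o(L)$ at all times after $t$. Write $A\lesssim A'$ if $A\le t^{C\rho}A'$ for large $t$, with $C$ independent of $\rho$. Write $A\approx A'$ if both directions hold.

**Transition probabilities.** Let $H_k$ solve $\Delta H_k=L\nabla F\cdot\nabla H_k$ in $\Omega$, with boundary values $1_{\Sigma_k}$. Define

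$$\mathcal E(h,h')=\int_\Omega\nabla h\cdot\nabla h'\,e^{-LF},\qquad c_{ik}=c_{ki}=-\mathcal E(H_i,H_k)\quad(i\ne k).$$

By Green's formula, $c_{ik}$ is the flux of $e^{-LF}\nabla H_k$ through $\Sigma_i$.

Harnack's inequality on chains of balls of radius of order $1/L$ gives, on $\partial B(z_i,2\rho)$,

$$\sup H_k\lesssim\inf H_k,\qquad \inf H_k\ge t^{-C_\rho}.$$

For the second bound, start the chain at distance $1/L$ from $\Sigma_k$, where $H_k\ge c$.

Compare $H_k$, for $k\ne i$, with the equilibrium potential of the annulus $\rho<|x-z_i|<2\rho$. The weighted capacity of this annulus is $\approx t^{-F(z_i)}$. The maximum principle then gives

$$H_k\approx t^{F(z_i)}c_{ik}\quad\text{on }\partial B(z_i,2\rho). \tag{15}$$

Let $\tau_\Omega$ be the time needed to leave $\Omega$. Since $|\nabla F|$ is bounded below there, $e^{LF(X_s)/2+c_\rho L^2s}$ is a supermartingale until this exit, both for the actual drift and for $-L\nabla F$. Thus $\mathbb Ee^{c_\rho L^2\tau_\Omega}\le t^{\Lambda/2}$. Jensen's inequality gives $\mathbb Ee^{o(L^2)\tau_\Omega}\le t^{o(1)}$.

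Consequently, every fixed moment of the Girsanov density between the two stopped processes, and of its inverse, is $t^{o(1)}$. By Hölder's inequality and the bound $H_k\ge t^{-C_\rho}$, their exit probabilities agree within a factor $t^{o(1)}$. By (15), conditionally on the past, a step from $i$ ends on $\Sigma_k$, $k\neq i$, with probability $\approx t^{F(z_i)}c_{ik}$.

**Conductances.** Use the Dirichlet principle with a test function varying only within distance $\rho$ of $\partial D$. It gives

$$\sum_ic_{i0}=\mathcal E(H_0,H_0)\lesssim t^{-\Lambda}.$$

Let $S$ be a nonempty proper subset of $\{1,\dots,N\}$, with complement $S'$. The function $H_S=\sum_{i\in S}H_i$, extended by constants inside the balls, equals one on one ball and zero on another. The Poincaré inequality on $D'$ gives $\mathcal E(H_S,H_S)\ge c_\rho t^{-\Lambda'}$. For small $\rho$, it follows that

$$c(S):=\sum_{i\in S,\,k\in S'}c_{ik}=\mathcal E(H_S,H_S)-\sum_{i\in S}c_{i0}\gtrsim t^{-\Lambda'}.$$

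**Counting steps.** Let $n_i$ be the expected number of steps from $i$ begun during $[t,2t)$, and put $y_i=n_it^{F(z_i)}$. Each step lasts at least $L^{-2}$ with conditional probability at least $1/2$. Hence $y_1=n_1\lesssim t$.

The number of these steps going from $S$ to $S'$ exceeds the number going back by at most one. Taking expectations gives

$$c(S)\min_Sy\lesssim c(S)\max_{S'}y+1 .$$

Order the $y_i$, and apply this inequality to each upper segment $S$. We obtain $\max_iy_i\lesssim t+t^{\Lambda'}$. The probability that one of these steps ends on $\partial D$ is therefore

$$\lesssim\sum_iy_ic_{i0}\lesssim t^{1-\Lambda}+t^{\Lambda'-\Lambda}.$$

The expected time to leave $B(z_i,2\rho)$ is $\lesssim1$, by the test function $e^{CLx_1}$. Also $\mathbb E\tau_\Omega\lesssim1$. So the step in progress at time $2t$ is still running at time $3t$ with probability $\lesssim1/t$. Outside that event, the modification of the drift has no effect on the steps counted.

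Choose $\rho$ small enough that all these probabilities are at most $t^{-c}$. Summing over $t=2^it_*$, $i\ge0$, proves the lemma. ∎

*Proof of Theorem 2.4(i).* **Step 1: the swarm cools.** Take $v=0$. By Lemma A.1, $j\le CL$ on $[0,t]$, and some $s\in[t/2,t]$ has $\mathcal I_s\le CL/t$. At this time, Lemma A.2(d) and (a) give

$$\varepsilon^2e^{-1/(e\varepsilon)}\le CL^3/t.$$

Hence $\varepsilon(\mu_s)\le1/L$ for large $t$.

Choose $R'=CL$ so that $\{u\le K+\max_{[0,t]}j\}\subset\{|x|\le R'\}$. The supermartingale property and Lemma A.2(b), applied at level $j(\mu_s)+K$, give

$$\mu_t(g_{R'})\le\mu_s(g_{R'})\le e^K\varepsilon(\mu_s)/\theta+R'\sqrt{\mathcal I_s}\le C/L .$$

By (3), for all large $t$,

$$L\,\mu_t\big((1+|u|)e^{-u}\big)\le C. \tag{16}$$

**Step 2: some level remains occupied.** Define

$$v_*=\inf\{\ell\ge0:\ \limsup_{t\to\infty}L\,\mu_t(u\le\ell)>0\}.$$

Suppose that $v_*=\infty$. Then (16) gives $LZ\to0$. Choose $\gamma\in(0,1/2)$ with no critical value in $(0,\gamma]$. On $\{u\le\gamma\}$, we have $\omega'(u)/L\to\infty$. On this set, the function $\Phi=t^{4(u-\gamma)/\gamma}$ therefore satisfies

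$$(\partial_t+\mathcal L)\Phi\le CLt^{-2}$$

for large $t$. Indeed, the left side is non-positive where $u\ge\gamma/2$, and $\Phi\le t^{-2}$ elsewhere.

A particle started in $\{u<\gamma/2\}$ at a late time thus never reaches $\{u=\gamma\}$, with probability at least $1/2$. By full support, $\liminf\mu_t(u\le\gamma)>0$. This contradicts (16), so $v_*<\infty$.

**Step 3: the cooling law at that level.** Now take $v=v_*$ in the definition of $u$. The bound (16) persists with a new constant. For every $\gamma>0$, we have $L\mu_t(u\le-\gamma)\to0$, and hence $L\mu_t(u_-e^{-u})\to0$.

Fix $\eta,\ell_1,\delta$ as in Lemma A.3. By the definition of $v_*$, its hypothesis holds for some $y>0$ at arbitrarily large times $t_*$. Choose $a<(1-\eta)y/e$ with $1/a$ larger than the constant in (16). For large $t_*$, the conclusion of the lemma makes all three inequalities defining $\mathcal A_t$ strict on $[t_*,\tau]$. By continuity, $\tau=\infty$. The second part of the lemma, with $\eta$ arbitrarily small, gives

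$$\liminf_{t\to\infty}L\,\mu_t(u<\gamma)\ge m\quad\text{for every }\gamma>0 .$$

We may now fix one small $a$, with $a<m/2$ and $1/a>2m$, such that for every $\delta$ we have $\mu_t\in\mathcal A_t$ eventually. Lemma A.4 gives $\limsup LM_t\le m$. Consequently, for all small $\gamma>0$,

$$L\,\mu_t(|u|<\gamma)\to m,\qquad L\,\mu_t(g1_{|u|\ge\gamma})\to0. \tag{17}$$

By (3), it follows that $LZ\to m$, $j\to0$ and $L\varepsilon\to1/e$.

**Step 4: the level is the global minimum.** By Step 3, the drift divided by $L$ converges locally uniformly to $-\nabla F$, where

$$F=e\big(\psi(u)-\psi(-v_*)\big).$$

Suppose that $v_*>0$. Then $\Lambda=e(\psi(\ell)-\psi(-v_*))>1$ for a regular value $\ell<1$ close to one. Apply Lemma 2.7 to the component $D$ of $\{u<\ell\}$ containing a global minimizer. Together with full support, it gives $\liminf\mu_t(D)>0$, contradicting (16).

Thus $v_*=0$, and the limits in Step 3 are the assertions of (i). ∎

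### A.4 Proofs of Section 3

*Proof of Theorem 3.1(i).* Take $v=0$ and the value of $a$ fixed at the end of Step 3. Given a small $\eta$, choose $\ell_1,\delta\le\eta$ as in Lemma A.3, with $\{u<2\ell_1\}\subset U$. Put $y=(1-\eta)m$.

Choose $t_*$ so large that the exceptional events in Lemmas A.3 and A.4 have total probability below $\eta$. By (17), we can also require the mean-field law to satisfy

$$\log t_*\cdot\mu_{t_*}(u<\ell_1)>(1-\eta)m,\qquad \log t_*\cdot M_{t_*}<(1+\eta)m .$$

By Lemma 2.3, the empirical measure satisfies these two inequalities with probability tending to one as $n\to\infty$. Hence, with probability at least $1-\eta-o(1)$,

$$(1-2\eta)m\le L\,\mu_t(u<2\ell_1)\le LM_t\le(1+C\eta)m\quad\text{on }[t_*,\tau].$$

By (3) and $1_U\le Cg$, this implies

$$|LZ-m|+j+|L\mu_t(U)-m|\le C\eta\quad\text{on }[t_*,\tau].$$

For small $\eta$, the inequalities defining $\mathcal A_t$ are then strict, so $\tau=t_n$. Since $s_n\ge t_*$ eventually and $\eta$ is arbitrary, the claim follows. ∎

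### A.5 The exact rate

*Proof of Theorems 2.4(ii) and 3.1(ii).* Let $t\to\infty$, with $t=t_n$ for finite swarms. We keep $L=\log t$ fixed while the time $s$ ranges over $[t/2,t]$. By part (i), there are $\eta_t\to0$ such that

$$\tau=\inf\{s\ge t/2:\ |LZ(\mu_s)-m|+j(\mu_s)>\eta_t\}$$

exceeds $t$ with probability tending to one. Before this $\tau$, we have $\mu_s\in\mathcal A_t$ and $\omega=eL\psi+o(L)$ in $C^1([0,\infty))$.

Take $\ell_1<1/8$ so small that each component of $\{u<4\ell_1\}$ is a convex neighborhood of a global minimizer, on which $u$ is uniformly convex. Use the construction of Lemma A.3, with $\delta$ so small that

$$e\psi(\ell_N)>1-e\min\{\psi(\ell_1),\psi(b)\}. \tag{18}$$

**Step 1: particles away from the minimizers are negligible.** Freeze $\phi_k$ at time $t$. For $k\le N$, put

$$\varphi_k=g-\phi_k/\chi_t(0)\ge0,\qquad V_k(s)=\mathbb E[\mu_s(\varphi_k);\,s<\tau],\qquad h_k=t^{e\psi(\ell_k)}=o(t),$$

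and put $V_{N+1}=0$. Before $\tau$, we have $r_k=t^{o(1)}/h_k$. The supermartingale property of $g$, with (5), (7), (9) and Lemma A.1, gives

$$V_k(s)\le V_k(s')+t^{-c}\quad\text{for }s-h_k\le s'\le s. \tag{19}$$

We also have

$$V_k(s')\le V_{k+1}(s')+t^{-c}(h_k\mathcal I_{s'}+1). \tag{20}$$

For $k<N$, this follows from $\varphi_k\le\varphi_{k+1}+1_{Q_k}$, from (10), and from the strict inequality $\psi(\ell_{k+1}+3\gamma)<\psi(\ell_k)+\psi(\ell_1)$. For $k=N$, use

$$\varphi_N\le1_{\ell_1<u\le b}+g1_{u>b}.$$

The first term is controlled by Lemma A.2(a) and (18). The second is controlled by (6) and $\sqrt{\mathcal I}\le h_N^{-1/2}(h_N\mathcal I+1)$.

Insert (20) into (19) and average over $s'\in[s-h_k,s]$. After decreasing $c$, Lemma A.1 gives

$$V_k(s)\le\sup_{[s-h_k,s]}V_{k+1}+t^{-c}.$$

By induction, $V_1(t-1)\le Ct^{-c}$. Now $\varphi_1=g$ on $\{u\ge2\ell_1\}$, and $\psi(u)\le Cg$. By the supermartingale property, particles lying in $\{u\ge2\ell_1\}$ at time $t-1$ contribute at most $Ct^{-c}$ to $\mathbb E[\mu_t(\psi(u));\,t<\tau]$.

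**Step 2: the other particles are nearly Gaussian.** Condition on the past up to time $t-1$, and consider a particle with $u(X_{t-1})<2\ell_1$. Let $x_*$ be the minimizer in its component. Put $H=\nabla^2u(x_*)$ and $\xi=X-x_*$.

Kill the particle at $\tau$ or when $u$ reaches $4\ell_1$. The second event occurs before $t\wedge\tau$ with probability at most $t^{-c}$, by the test function $t^{\kappa(u-4\ell_1)}$. Before killing,

$$\mathcal L|\xi|^4\le-cL|\xi|^4+C/L .$$

The killed process therefore has $\mathbb E|\xi_s|^4\le CL^{-2}$ for $s\in[t-\frac12,t]$. Its drift is $-eLH\xi+O(L|\xi|^2)+o(L|\xi|)$. Define

$$O=\sqrt2\int_{t-1/2}^te^{-eLH(t-s)}\,dB_s .$$

Duhamel's formula shows that $\xi_t-O$, restricted to the survival event, has $L^2$ norm $o(L^{-1/2})$. Hence, uniformly over these particles,

$$\mathbb E\big[\,|\psi(u(X_t))-\tfrac12O^\top HO|;\ t<\tau\big]=o(1/L).$$

The variables $\frac12O^\top HO$ of different particles are conditionally independent. Each has mean $(1+o(1))\,d/(2eL)$ and variance $O(L^{-2})$. By part (i), these particles form a fraction $(1+o(1))\,m/L$ of the swarm, and $n/L\to\infty$. Apply Chebyshev's inequality for finite $n$, or take expectations for $n=\infty$. Together with Step 1, this gives

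$$Zj=\mu_t(\psi(u))=(1+o(1))\,\frac mL\cdot\frac d{2eL},$$

in probability for finite swarms. Since $LZ\to m$ and $J_\beta-\min f=j/\beta$, both theorems follow. ∎
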